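\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pa}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rk}

\begin{document}

\title{When Collusion Is Free in Private Information Retrieval from Linearly Coded Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-round, zero-error Private Information Retrieval (PIR) from $m\geq2$ files, encoded separately with one linear $[n,k]$ code, $k<n$. For every such code and every collusion pattern, we decide whether the capacity equals that of an MDS code without collusion. The answer is a rank condition that can be tested in polynomial time. For MDS codes it depends on the pattern only through its connected components. When it fails, every scheme, linear or not, pays a penalty that does not vanish as $m$ grows. Over any field with more than $n$ elements, a suitably ordered Reed--Solomon code loses nothing to collusion as long as the components have at most $k(n-k)/n$ servers each. Over the same fields, we find the exact capacity of the best linear storage code for disjoint colluding groups of arbitrary sizes.
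\end{abstract}

\section{Introduction}

A PIR scheme lets a user download one of $m$ files from $n$ servers while hiding which file she wants \cite{chor}. Its rate is the size of a file divided by the size of the download, and the supremum of the rates is the capacity. Throughout, we write
\[
f_m(x)=1+x+\cdots+x^{m-1},\qquad f_0=0.
\]

{\em Replication-based PIR:} When all servers hold all the data, the capacity is $1/f_m(1/n)$ \cite{SJ1}. It is $1/f_m(t/n)$ if any $t$ servers may compare their queries \cite{SJ2}. Disjoint colluding sets were treated in \cite{JSJ}, and Yao, Liu and Kang solved the problem for every collusion pattern by a linear program \cite{YLK}.

{\em Coding-based PIR:} For an $[n,k]$ maximum distance separable (MDS) code without collusion, Banawan and Ulukus showed that the capacity is $1/f_m(k/n)$ \cite{BU}. Some other codes have the same capacity, and a necessary condition for the protocols of \cite{KLRG,LKRG} to reach it is given there in terms of generalized Hamming weights.

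{\em Collusion:} Much less is known when coding and collusion are combined. Reed--Solomon codes allow rate $1-(k+t-1)/n$ against all sets of size $t$ \cite{FGHK}. Exact capacities have been found in some cases with two files \cite{SJ3,STXZ}, and for restricted classes of schemes \cite{HFLH}. Arbitrary patterns were introduced by Tajeddine \emph{et al.} \cite{source}, whose paper is our starting point. They noticed that disconnected patterns can permit rates as high as those without collusion, and asked for precise expressions for the achievable rates. Zhang and Ge gave a general scheme based on a family of $k$-sets of servers \cite{ZG}. It reaches $1/f_m(k/n)$ only if each of these sets is a union of connected components of the pattern.

{\em Contributions:} Call a pattern \emph{free} for a linear $[n,k]$ code if the capacity is $1/f_m(k/n)$. We prove three theorems, all for one-round, zero-error schemes and any $m\geq2$. The converses do not assume that the scheme is linear.

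Theorem~\ref{thm:free} classifies the free patterns of every linear code. For an MDS code, a pattern with connected components $T_1,\dots,T_r$ is free if and only if
\[
\dim U|_{T_1}+\cdots+\dim U|_{T_r}\geq\frac nk\dim U\qquad\text{for every subcode }U.
\]
The main step is to show that a nearly optimal scheme that is private against pairs of servers is automatically almost private against the whole component that those pairs connect.

Theorem~\ref{thm:best} concerns a partition into colluding groups $T_1,\dots,T_r$, over a field with more than $n$ elements. The largest capacity of any linear $[n,k]$ code is
\[
\frac{k}{\min\tr\,(I+S^{-1}+\cdots+S^{-(m-1)})},
\]
where $S$ ranges over the invertible sums of $r$ orthogonal projections of $\CC^k$ with ranks $\min\{|T_1|,k\},\dots,\min\{|T_r|,k\}$. The optimal code that we construct need not be MDS.

Theorem~\ref{thm:mds} shows, over the same fields, that a pattern that is free for some MDS code is free for an explicit Reed--Solomon code. This is so whenever no component has more than $k(n-k)/n$ servers. For instance, take $n=100$, $k=30$ and five groups of twenty. As $m\to\infty$, the capacity tends to $0.7$, whereas \cite{FGHK} gives $0.51$ and \cite{ZG} at most $0.6$.

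\section{Preliminary Definitions}\label{sec:def}

Let $\F$ be a finite field, and let $C\subseteq\F^n$ be a linear code of dimension $k$, with $1\leq k<n$. Subcodes are linear, and $U|_T$ is the projection of $U$ to the coordinates in $T$. An \emph{information set} is a set of $k$ coordinates on which the projection of $C$ is bijective. Logarithms are to base $|\F|$, and $x_+=\max\{x,0\}$.

A file consists of $L$ \emph{stripes}, each encoded with $C$. We identify file $i$ with an $L\times n$ matrix $Y^i\in C^L$ whose rows are codewords. The files are independent and uniform. Server $j$ stores the $j$th column of every file, and we denote its content by $y_j\in\F^{mL}$.

\begin{definition}
A \emph{PIR scheme} consists of a number $L$ and, for each $i\in[m]$, a random tuple of queries $Q^i=(Q^i_1,\dots,Q^i_n)$ that takes finitely many values and is independent of the files. A query is an arbitrary function $\F^{mL}\to\F^d$, whose length $d\geq0$ may vary from query to query. Server $j$ returns $R^i_j=Q^i_j(y_j)$, and $Y^i$ must be a function of $(Q^i,R^i)$.
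\end{definition}

\begin{definition}
A \emph{collusion pattern} is a family $\T$ of subsets of $[n]$ that contains all singletons and is closed under taking subsets. A scheme is \emph{$\T$-secure} if for each $T\in\T$ the distribution of $Q^i_T$ does not depend on $i$. Its \emph{cost} is the expected total length of the responses divided by $L$. We write $\Delta_m(C,\T)$ for the infimum of the costs of $\T$-secure schemes.
\end{definition}

All our schemes are secure against single servers, so the cost does not depend on $i$. The capacity is $k/\Delta_m(C,\T)$, and $\T$ is free when $\Delta_m(C,\T)=kf_m(k/n)$. Note that colluding servers share their queries, but each response is computed from the content of a single server.

The \emph{connected components} of $\T$ are those of the graph formed by its two-element sets. For a partition $\Pa$ of $[n]$, the pattern $\langle\Pa\rangle$ consists of all subsets of the parts.

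\begin{definition}
The \emph{weight} of a subcode $U$ with respect to a partition $\Pa$ is
\[
w(U)=\sum_{T\in\Pa}\dim U|_T.
\]
The code $C$ is \emph{balanced} if $w(U)\geq\frac{w(C)}{k}\dim U$ for all subcodes $U$.
\end{definition}

We have $\dim U\leq w(U)\leq n$. The weight is submodular, that is, $w(U+U')+w(U\cap U')\leq w(U)+w(U')$. For the partition into singletons, $w(U)=|\supp U|$.

\section{A PIR Scheme for Balanced Codes}\label{sec:scheme}

A small case shows that the groups need not fit together into information sets.

\begin{example}\label{ex:good}
Let $C$ be the $[6,3]$ Reed--Solomon code over $\F_7$, with colluding pairs at the evaluation points $\{1,3\}$, $\{2,6\}$ and $\{4,5\}$. The monic quadratics $p_0,p_1,p_2$ vanishing on these pairs are linearly independent. Use the $(\mathrm{Rep},e)$-scheme of \cite{source} with $e=(0,0,1,1,2,2)$. Thus $L=1$, and server $j$ returns the inner product of $y_j$ with $u+e(j)e_i$, where $u\in\F_7^m$ is uniform and $e_i$ is the $i$th unit vector.

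The responses form the vector $z+e\star Y^i$, where $z\in C$ and $\star$ is the coordinatewise product. If $z+e\star y=0$ with $y,z\in C$, then $z$, $z+y$ and $z+2y$ are multiples of $p_0$, $p_1$ and $p_2$, which forces $y=z=0$. So the user recovers the file at rate $1/2=1-k/n$. The $0$-$1$ vectors $e$ used in \cite{source} give at most $1/3$.
\end{example}

In general we replace scalars by matrices, using the following theorem on noncommutative rank \cite{FR,IQS}. Let $\mathcal B$ be a linear space of linear maps $V\to W$ over a finite field $\F$, where $\dim V=\dim W$. Suppose that every subspace $X\subseteq V$ satisfies $\dim\mathcal B(X)\geq\dim X$, where $\mathcal B(X)=\sum_{B\in\mathcal B}B(X)$. Then $\mathcal B\otimes\F^{b\times b}$ contains an invertible map for some $b\geq1$. Moreover, the hypothesis can be tested in deterministic polynomial time \cite{IQS}.

\begin{lemma}\label{lem:read}
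Let $C$ be balanced, and put $w=w(C)$. For some $b\geq1$ there are $kb\times wb$ matrices $E_T$, $T\in\Pa$, of full row rank, such that every $Z\in C^{wb}$ is determined by the matrices $E_TZ|_T$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal B$ consist of the maps
\[
C^w\to\bigoplus_{T\in\Pa}(C|_T)^k,\qquad Z\mapsto(B_TZ|_T)_T,
\]
with arbitrary $B_T\in\F^{k\times w}$. Both spaces have dimension $kw$. Given a subspace $X\subseteq C^w$, let $U$ be the span of all rows of its elements. Then $X\subseteq U^w$ and $\mathcal B(X)=\bigoplus_T(U|_T)^k$. Hence $\dim\mathcal B(X)=k\cdot w(U)\geq w\dim U\geq\dim X$.

An invertible element of $\mathcal B\otimes\F^{b\times b}$ gives the matrices $E_T$. Surjectivity forces $E_T$ to have full row rank if $C|_T\neq0$. If $C|_T=0$, we may choose $E_T$ freely.
\end{IEEEproof}

We insert these matrices into the symmetric query structure of \cite{SJ1,SJ2,BU}.

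\begin{proposition}\label{prop:scheme}
A balanced code $C$ has a linear $\langle\Pa\rangle$-secure scheme of cost $kf_m(k/w(C))$.
\end{proposition}
\begin{IEEEproof}
Put $w=w(C)$. In each part $T$ we contact only an information set of $C|_T$, which makes $w$ servers in all. If $w=k$, we download their entire content, at cost $km$. Assume now that $w>k$.

Complete $E_T$ to an invertible matrix by a $(w-k)b\times wb$ matrix $F_T$. Let $L=w^mb$ and $N_s=k^{m-s}(w-k)^{s-1}$. The user draws independent uniform matrices $G^1,\dots,G^m\in GL_L(\F)$, and regards each $G^\ell Y^\ell$ as $w^{m-1}$ \emph{packets} of $wb$ rows.

For every nonempty $A\subseteq[m]$, a contacted server $j\in T$ returns column $j$ of $\sum_{\ell\in A}Z^\ell_{A,T}$. The matrices $Z^\ell_{A,T}$ have $kbN_{|A|}$ rows. When file $i$ is wanted they are formed as follows, with the same choice of packets for all $T$.
\begin{itemize}
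\item If $i\in A$, take $N_{|A|}$ unused packets of file $i$. Multiply each by $E_T$ and stack the results to obtain $Z^i_{A,T}$.
\item If $i\notin A$ and $\ell\in A$, take $N_{|A|}$ unused packets of file $\ell$. Multiply them by $E_T$ to obtain $Z^\ell_{A,T}$, and by $F_T$ to obtain $Z^\ell_{A\cup\{i\},T}$.
\end{itemize}
The sizes agree because $(w-k)N_s=kN_{s+1}$. File $i$ uses all of its $\sum_s\binom{m-1}{s-1}N_s=w^{m-1}$ packets. Every other file uses $\sum_s\binom{m-2}{s-1}N_s=kw^{m-2}$ packets.

For $i\notin A$, the responses give the matrices $E_TZ|_T$ for each of $N_{|A|}$ sums of packets $Z$. By Lemma~\ref{lem:read} the user recovers each $Z$, and hence each $F_TZ$. She subtracts these from the responses for $A\cup\{i\}$. She now has $E_TZ|_T$ for every packet $Z$ of file $i$, and decodes the file.

All contacted servers in $T$ receive the same query. Its coefficients for file $\ell$ form a matrix $MG^\ell$, where $M$ is deterministic and has $kbw^{m-1}$ linearly independent rows. Whatever $i$ is, these $m$ matrices are independent and uniform among the matrices of that size with full row rank. The scheme is therefore secure. Its cost is
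\[
\frac{wkb}{L}\sum_{s=1}^m\binom msN_s=k\,\frac{w^m-k^m}{(w-k)w^{m-1}}=kf_m(k/w).
\]
\end{IEEEproof}

\section{A Converse for Partitions}\label{sec:conv}

Fix a partition $\Pa$. We break $C$ into balanced pieces, in the manner of a Harder--Narasimhan filtration \cite{HN}. Put $C_0=0$. As long as $C_{a-1}\neq C$, choose a subcode $C_a\supsetneq C_{a-1}$ that minimizes
\[
\mu_a=\frac{w(C_a)-w(C_{a-1})}{k_a},\qquad\text{where }k_a=\dim C_a-\dim C_{a-1}.
\]
We call the result $C_0\subset\cdots\subset C_p=C$ a \emph{slope chain}. By minimality, $1\leq\mu_1\leq\cdots\leq\mu_p$. Put
\[
\rho_a=1/\mu_a,\qquad \Phi_m(C,\Pa)=\sum_{a=1}^pk_af_m(\rho_a).
\]
We shall see in \eqref{eq:integral} that $\Phi_m$ does not depend on the chain. The quotient $V_a=C_a/C_{a-1}$ has natural surjections $\pi_{a,T}$ onto $C_a|_T\big/C_{a-1}|_T$. Minimality also gives
\begin{equation}\label{eq:piece}
\sum_T\dim\pi_{a,T}U\geq\mu_a\dim U\quad\text{for all subspaces }U\subseteq V_a,\text{ with equality for }U=V_a.
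\end{equation}

\begin{lemma}\label{lem:gap}
We have $\Phi_m(C,\Pa)\geq kf_m(k/n)$. If $m\geq2$ and some subcode has $w(U)<\frac nk\dim U$, then $\Phi_m(C,\Pa)\geq kf_m(k/n)+n^{-3}$.
\end{lemma}
\begin{IEEEproof}
Put $\rho=k/n$. The integers $w_a=k_a\mu_a$ sum to $w(C)\leq n$. By Jensen's inequality, $\sum_ak_a\mu_a^{-s}\geq k\rho^s$ for every $s\geq0$, which proves the first claim. In the second case $\rho_1=k_1/w_1>\rho$, so $\rho_1-\rho\geq1/(nw_1)$. The term $s=1$ then has the surplus
\[
\sum_ak_a\rho_a-k\rho\geq\sum_aw_a(\rho_a-\rho)^2\geq\frac1{n^2w_1}\geq n^{-3}.
\]
\end{IEEEproof}

To handle nonlinear schemes we need an entropy version of \eqref{eq:piece}. It is a form of the Brascamp--Lieb inequality for finite groups \cite{Christ,BJ}. We include a proof by a doubling argument, of the kind used in \cite{GN}.

\begin{lemma}\label{lem:BL}
Let $\pi_T$ be linear maps on a finite $\F$-vector space $V$, and let $\rho>0$. Suppose that $\dim U\leq\rho\sum_T\dim\pi_TU$ for all subspaces $U$. Then every random $Z\in V^N$ satisfies $H(Z)\leq\rho\sum_TH(\pi_TZ)$, where $\pi_T$ acts on each entry.
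\end{lemma}
\begin{IEEEproof}
Let $\Lambda(Z)=H(Z)-\rho\sum_TH(\pi_TZ)$, and let $\Lambda^*$ be its maximum. By compactness we can choose a maximizer $Z$ of largest entropy. Let $G\in GL_N(\F)$, and let $Z'$ be an independent copy of $GZ$. Since $G$ commutes with each $\pi_T$, also $Z'$ is a maximizer. Put $W=Z+Z'$. The chain rule and $H(\pi_TZ'\mid\pi_TW)\geq H(\pi_TZ'\mid W)$ give
\[
2\Lambda^*\leq\Lambda(W)+H(Z'\mid W)-\rho\sum_TH(\pi_TZ'\mid W)\leq\Lambda(W)+\Lambda^*.
\]
So $W$ is a maximizer, whence $H(W)\leq H(Z)=H(W\mid Z')$. Thus $W$ is independent of $Z'$.

Let $K$ be the group of translations preserving the law of $Z$, and let $D$ be the set of differences of points in its support. Clearly $K\subseteq D$, and we have just shown that $GD\subseteq K$ for every $G$. Hence $D=K$, the variable $Z$ is uniform on a coset of $K$, and $K$ is invariant under $GL_N(\F)$. Every square matrix is a sum of invertible ones, so $K$ is stable under all $N\times N$ matrices. Therefore $K=U^N$ for a subspace $U$, and $\Lambda^*=N(\dim U-\rho\sum_T\dim\pi_TU)\leq0$.
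\end{IEEEproof}

In the next section the parts will be only approximately protected. Say that a scheme is \emph{$\eta$-secure on $\Pa$} if
\[
\sum_{T\in\Pa}\bigl|H(R^i_T\mid Z,Q^i)-H(R^{i'}_T\mid Z,Q^{i'})\bigr|\leq\eta L
\]
for all $i,i'$ and every function $Z$ of the files that determines $Y^1$. A $\langle\Pa\rangle$-secure scheme is $0$-secure, because $H(R^i_T\mid Z,Q^i)$ is the expectation of a fixed function of $Q^i_T$.

Let $Z_{a,s}$ consist of $Y^1,\dots,Y^s$, together with the classes modulo $C_a$ of all stripes of all files.

\begin{proposition}\label{prop:conv}
Let $0\leq\eta\leq1$, and fix any slope chain. A scheme that is $\eta$-secure on $\Pa$ has cost at least $(1-\eta)\Phi_m(C,\Pa)$. It also satisfies
\begin{equation}\label{eq:first}
\frac1L\sum_{T}H(R^1_T\mid Z_{1,1},Q^1)\geq(1-\eta)k_1f_{m-1}(\rho_1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Define
\[
u^i_a(s)=\frac1LH(R^i\mid Z_{a,s},Q^i),\qquad v^i_a(s)=\frac1L\sum_TH(R^i_T\mid Z_{a,s},Q^i).
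\]
Both vanish if $a=0$ or $s=m$. We claim that
\begin{equation}\label{eq:layer}
u^i_a(s)-u^i_{a-1}(s)\geq\rho_a\bigl(v^i_a(s)-v^i_{a-1}(s)\bigr).
\end{equation}

Condition on values of $Q^i$ and $Z_{a,s}$. Up to a fixed translation, the remaining $N=(m-s)L$ stripes form a uniform $X\in C_a^N$, and $R_T$ is a function of $X|_T$. Learning $Z_{a-1,s}$ amounts to learning the class $\bar X\in V_a^N$ of $X$. Given $\bar X$, the matrix $X|_T$ is uniform on the coset $\pi_{a,T}\bar X$. Consequently
\[
I(R_T;\bar X)=I(R_T;\pi_{a,T}\bar X)\leq I(R;\pi_{a,T}\bar X).
\]
By \eqref{eq:piece} we have $H(\bar X)=\rho_a\sum_TH(\pi_{a,T}\bar X)$, and by Lemma~\ref{lem:BL} we have $H(\bar X\mid R)\leq\rho_a\sum_TH(\pi_{a,T}\bar X\mid R)$. Subtracting, we get $I(R;\bar X)\geq\rho_a\sum_TI(R_T;\bar X)$. Averaging over the conditioning proves \eqref{eq:layer}.

Since $(Q^s,R^s)$ determines $Y^s$, we also have, for $1\leq s\leq m$,
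\[
v^s_a(s-1)\geq u^s_a(s-1)=\dim C_a+u^s_a(s).
\]
Put $x_a(s)=v^s_a(s)$ for $s\geq1$, and $x_a(0)=v^1_a(0)$. By $\eta$-security, $x_a(s-1)\geq v^s_a(s-1)-\eta$. Summing \eqref{eq:layer}, we obtain for $a\geq1$
\[
x_a(s-1)\geq(1-\eta)\dim C_a+\sum_{b=1}^a\rho_b\bigl(x_b(s)-x_{b-1}(s)\bigr).
\]
As $\rho_1\geq\cdots\geq\rho_p>0$, the right side is nondecreasing in each of $x_1(s),\dots,x_a(s)$. Downward induction from $s=m$ therefore gives
\[
x_a(s)\geq(1-\eta)\sum_{b=1}^ak_bf_{m-s}(\rho_b).
\]
The cost is at least $x_p(0)$, and \eqref{eq:first} is the case $a=s=1$.
\end{IEEEproof}

Sums of the same shape as $\Phi_m$ occur for uncoded storage in \cite{AKT}, and as achievable costs for direct sums of codes in \cite{LKRG}.

\begin{example}
Take the code of Example~\ref{ex:good}, but let the colluding pairs be the sets $\{x,-x\}$. The span of $1$ and $x^2$ has weight $3$, and the slope chain has $(k_1,\rho_1)=(2,2/3)$ and $(k_2,\rho_2)=(1,1/3)$. The limit of the capacity as $m\to\infty$ is now at most $2/5$. So the capacity is not determined by the code and the sizes of the groups.
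\end{example}

\begin{corollary}\label{cor:exact}
\begin{enumerate}
\item If $C$ is balanced, then $\Delta_m(C,\langle\Pa\rangle)=kf_m(k/w(C))$.
\item If $\Pa=\{T_1,T_2\}$ and $c=w(C)-k$, then $\Delta_m(C,\langle\Pa\rangle)=(k-c)m+cf_m(1/2)$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The first claim follows from Propositions~\ref{prop:scheme} and \ref{prop:conv}, as $0\subset C$ is a slope chain.

For the second, let $U$ be the sum of the subcodes supported in $T_1$ and in $T_2$. Then $w(U)=\dim U=k-c$, and $w(U')=2\dim U'-\dim U$ for all $U'\supseteq U$. So $0\subseteq U\subseteq C$, with repetitions omitted, is a slope chain with slopes $1$ and $2$. This gives the lower bound.

To attain it, download everything from an information set $B$ of $U$, at cost $(k-c)m$. We have $C=U\oplus C'$, where $C'$ is the subcode vanishing on $B$, and the user now knows the $U$-component of every stripe. The code $C'$ projects injectively to both parts, so it is balanced of weight $2c$. If $c>0$, she runs its linear scheme and subtracts the known components from the responses.
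\end{IEEEproof}

For an MDS code, $c=\min\{k,n-k,|T_1|,|T_2|\}$. This is the number of symbols obtained in one use of the two-group scheme of \cite{source}. By the corollary, the other $k-c$ symbols of a stripe cost $m$ each, whatever the scheme.

\begin{example}
For a $[4,3]$ MDS code, two files and the groups $\{1,2\}$ and $\{3,4\}$, Corollary~\ref{cor:exact} gives capacity $6/11$. The value $4/7$ is stated for these parameters in Section~7.5.2 of the arXiv version of \cite{SJ3}, so we check our converse directly in the model of Section~\ref{sec:def}.

Let $h_T=H(R^i_T\mid Y^1,Q^i)$, which for either group does not depend on $i$. Decoding file $2$ requires $h_{12}+h_{34}\geq3L$. It also requires that $R_{12},y_3,y_4$ determine $Y^2$. This is a property of the queries to servers $1$ and $2$, so it holds for $i=1$ as well. Hence $H(R^1\mid Y^1,Q^1)\geq h_{34}+L$, and likewise with $h_{12}$. The cost is thus at least $3+\frac32+1=\frac{11}2$.
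\end{example}

\section{Arbitrary Collusion Patterns}\label{sec:free}

Two distinct coordinates $j,j'$ are \emph{linked} if there is an information set $B$ with $j'\in B$ and $j\notin B$ such that $(B\setminus\{j'\})\cup\{j\}$ is also an information set. Together with equality, this is the connectivity relation of the matroid of $C$. It is an equivalence relation, and $C$ is the direct sum of its projections to the classes \cite[Ch.~4]{Oxley}.

\begin{definition}
The \emph{clusters} of $(C,\T)$ are the connected components of the graph on $[n]$ whose edges are the linked pairs that belong to $\T$.
\end{definition}

In an MDS code all pairs are linked, so the clusters are the connected components of $\T$.

\begin{theorem}\label{thm:free}
Let $C$ be a linear $[n,k]$ code over a finite field, with $1\leq k<n$. Let $\T$ be any collusion pattern, let $\Pa$ be the partition into clusters, and let $m\geq2$. If
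\begin{equation}\label{eq:crit}
\sum_{T\in\Pa}\dim U|_T\geq\frac nk\dim U\qquad\text{for all subcodes }U\subseteq C,
\end{equation}
then $\Delta_m(C,\T)=kf_m(k/n)$, and a linear scheme attains this cost. Otherwise,
\[
\Delta_m(C,\T)\geq kf_m(k/n)+\frac1{2n^9}.
\]
\end{theorem}

In particular, freeness does not depend on $m\geq2$, and is equivalent to the capacity tending to $1-k/n$. Condition \eqref{eq:crit} says that $C$ is balanced and $w(C)=n$. It can be tested in polynomial time: balance is equivalent to the hypothesis on $\mathcal B$ in the proof of Lemma~\ref{lem:read}, as one sees by taking $X=U^w$.

A cluster may be far larger than any colluding set, so Proposition~\ref{prop:conv} does not apply directly. We first show that in a nearly optimal scheme, once the wanted file is known, the responses of any information set nearly determine the others. For a fixed tuple of queries $q$ with responses $R$, put
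\[
\delta_B(q)=H(R\mid R_B,Y^1).
\]
We use repeatedly that the contents $y_j$ of the servers in an information set are independent given $Y^1$.

\begin{lemma}\label{lem:tight}
Suppose that $|\supp U|\geq\frac nk\dim U$ for all subcodes $U$. If a scheme is secure against single servers and has cost $kf_m(k/n)+\epsilon$ with $\epsilon\geq0$, then $\E\,\delta_B(Q^1)\leq n^2\epsilon L$ for every information set $B$.
\end{lemma}
\begin{IEEEproof}
Put $\rho=k/n$, $h=\rho f_{m-1}(\rho)$ and $g_j=H(R^1_j\mid Y^1,Q^1)/L-h$. The cost is at least $k+H(R^1\mid Y^1,Q^1)/L$, so $H(R^1\mid Y^1,Q^1)/L\leq kh+\epsilon$. By independence,
\begin{equation}\label{eq:slack}
0\leq\frac1L\E\,\delta_B(Q^1)\leq\epsilon-\sum_{j\in B}g_j.
\end{equation}
Since $1+kn\leq n^2$, it suffices to prove that $g_j\geq-n\epsilon$ for all $j$.

Order the servers so that $g_1\geq\cdots\geq g_n$. For $0\leq t<n$, let $\sigma_t=\dim C|_{[t]}-\rho t$. The subcode $U_t$ vanishing on $[t]$ has dimension $\rho(n-t)-\sigma_t$ and support of size at most $n-t$. Hence $\sigma_t\geq0$, and so either $\sigma_t=0$ or $\sigma_t\geq1/n$.

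If $\sigma_t=0$, then $U_t$ can be taken as $C_1$ in a slope chain for the partition into singletons, with $\rho_1=\rho$. Apply \eqref{eq:first} with $\eta=0$. The terms with $j\leq t$ vanish, and the others are at most $h+g_j$. Thus
\begin{equation}\label{eq:tail}
\sigma_t=0\quad\Longrightarrow\quad g_{t+1}+\cdots+g_n\geq0.
\end{equation}

The greedy information set $B$ has $|B\cap[t]|=\dim C|_{[t]}$ for all $t$. Summation by parts, \eqref{eq:slack}, and \eqref{eq:tail} for $t=0$ give
\[
\sum_{t=1}^{n-1}\sigma_t(g_t-g_{t+1})=\sum_{j\in B}g_j-\rho\sum_{j=1}^ng_j\leq\epsilon.
\]
Let $t<n$ be largest with $\sigma_t=0$. The last display gives $g_{t+1}-g_n\leq n\epsilon$, and \eqref{eq:tail} gives $g_{t+1}\geq0$. Hence $g_n\geq-n\epsilon$.
\end{IEEEproof}

Next we apply two tuples of queries $q,q'$ to the same data, and compare them at server $j$ through
\[
D_j(q,q')=H\bigl(q_j(y_j)\mid q'_j(y_j),Y^1\bigr).
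\]
If the quantities $\delta_B$ are small for both tuples, then closeness at one server forces closeness at every linked server.

\begin{lemma}\label{lem:exchange}
Let $B$ and $B'$ be information sets with $B\setminus B'=\{j'\}$ and $B'\setminus B=\{j\}$. Then
\[
D_j(q,q')\leq D_{j'}(q,q')+\delta_B(q)+\delta_{B'}(q').
\]
\end{lemma}
\begin{IEEEproof}
Let $R,R'$ be the responses to $q,q'$, and condition all entropies on $Y^1$. By independence on $B'$ and on $B$,
\begin{align*}
\sum_{l\in B'}D_l(q,q')&=H(R_{B'}\mid R'_{B'})\leq H(R,R'\mid R'_{B'})\\
&=H(R'\mid R'_{B'})+H(R_B\mid R')+H(R\mid R_B,R')\\
&\leq\delta_{B'}(q')+\sum_{l\in B}D_l(q,q')+\delta_B(q).
\end{align*}
Now cancel the terms indexed by $B\cap B'$.
\end{IEEEproof}

\begin{lemma}\label{lem:spread}
If a $\T$-secure scheme has $\E\,\delta_B(Q^1)\leq\delta L$ for every information set $B$, then it is $2n^2\delta$-secure on the partition into clusters.
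\end{lemma}
\begin{IEEEproof}
Fix $i$ and a cluster $T$. Choose a spanning tree of $T$ made of linked colluding pairs, with root $j_0$. Put $A_{j_0}=\{j_0\}$. For any other $j\in T$, with parent $j'$, put $A_j=\{j,j'\}$.

Given $Q^i$, sample for each $j\in T$ a tuple $Q^{(j)}$ from the law of $Q^1$, conditioned to agree with $Q^i$ on $A_j$. Since $A_j\in\T$, this is well defined and each $Q^{(j)}$ has the law of $Q^1$. Write $Q^*=Q^{(j_0)}$.

We have $D_{j_0}(Q^i,Q^*)=0$. For $j$ with parent $j'$, Lemma~\ref{lem:exchange} gives
\[
\E D_j(Q^i,Q^*)=\E D_j(Q^{(j)},Q^*)\leq\E D_{j'}(Q^{(j)},Q^*)+2\delta L=\E D_{j'}(Q^i,Q^*)+2\delta L.
\]
The depths of the vertices sum to at most $|T|^2/2$, so $\sum_{j\in T}\E D_j(Q^i,Q^*)\leq|T|^2\delta L$. The same argument applies with the two arguments of $D_j$ interchanged.

Let $Z$ be a function of the files that determines $Y^1$. For fixed tuples $q,q'$ with responses $R,R'$,
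\[
H(R_T\mid Z)-H(R'_T\mid Z)\leq H(R_T\mid R'_T,Z)\leq\sum_{j\in T}D_j(q,q').
\]
Averaging over $(Q^i,Q^*)$, in both orders, yields
\[
\bigl|H(R^i_T\mid Z,Q^i)-H(R^1_T\mid Z,Q^1)\bigr|\leq|T|^2\delta L.
\]
Finally, sum over the clusters, and compare two indices $i,i'$ through the index $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:free}]
Put $\Delta^0=kf_m(k/n)$. Proposition~\ref{prop:conv} and Lemma~\ref{lem:gap}, for the partition into singletons, show that every $\T$-secure scheme has cost $\Delta^0+\epsilon$ with $\epsilon\geq0$.

Suppose that \eqref{eq:crit} holds. For each class $J$ of linked coordinates, regard $C|_J$ as a subcode of $C$. Then $|J|\geq w(C|_J)\geq\frac nk\dim C|_J$. Summed over $J$, both ends equal $n$, so equality holds throughout. Each $C|_J$ is therefore balanced, and Proposition~\ref{prop:scheme} gives it a scheme of cost $f_m(k/n)\dim C|_J$. Run these schemes independently, repeating them to reach a common $L$. A colluding set meets each class $J$ inside a single cluster, so the combined scheme is $\T$-secure. Its cost is $\Delta^0$.

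Suppose that \eqref{eq:crit} fails, and take a $\T$-secure scheme of cost $\Delta^0+\epsilon$. If some subcode has $|\supp U|<\frac nk\dim U$, the partition into singletons already gives $\epsilon\geq n^{-3}$. Otherwise, by Lemmas~\ref{lem:tight} and \ref{lem:spread}, the scheme is $\eta$-secure on the clusters with $\eta=2n^4\epsilon$. If $\eta>1$ we are done. If not, Proposition~\ref{prop:conv} and Lemma~\ref{lem:gap} give
\[
\Delta^0+\epsilon\geq(1-2n^4\epsilon)(\Delta^0+n^{-3}).
\]
Since $\Delta^0\leq kn/(n-k)\leq n^2-n$, we conclude that $n^{-3}\leq\epsilon\bigl(1+2n^4(n^2-n+1)\bigr)\leq2n^6\epsilon$.
\end{IEEEproof}

\section{Choosing the Storage Code}\label{sec:code}

We now fix a partition $\Pa$ and optimize the code. Number the servers so that the parts are intervals. Let $K$ be a field with an element $\gamma$ of multiplicative order at least $n$. We write $C_{\rm RS}$ for the Reed--Solomon code obtained by evaluating the polynomials of degree less than $k$ at $\gamma,\gamma^2,\dots,\gamma^n$. This code exists over $\CC$, and over $\F$ when $|\F|>n$.

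The next proof uses the folded Wronskian of Guruswami and Kopparty \cite{GK}. Its application to Schubert varieties below is modeled on the work of Eisenbud and Harris \cite{EH}.

\begin{lemma}\label{lem:wronski}
If $U\subseteq C_{\rm RS}$ has dimension $d$ and $d_T=\dim U|_T$, then
\[
\sum_{T\in\Pa}(d-d_T)(|T|-d_T)\leq d(k-d).
\]
\end{lemma}
\begin{IEEEproof}
Assume $d\geq1$. For a basis $p_0,\dots,p_{d-1}$ of $U$, let $M(x)=[p_a(\gamma^bx)]_{0\leq a,b<d}$. A change of basis only scales $\det M$. For a basis with distinct degrees, the leading coefficient of $\det M$ is a nonzero multiple of a nonzero Vandermonde determinant. So $\det M\neq0$, and its degree is at most $d(k-1)-\binom d2$. A basis with distinct orders of vanishing at $0$ shows that $x^{\binom d2}$ divides $\det M$. Hence $\det M$ has at most $d(k-d)$ nonzero roots, counted with multiplicity.

For $x\in K\setminus\{0\}$, let $o_T(x)$ be the number of evaluation points of $T$ in the \emph{window} $\{x,\gamma x,\dots,\gamma^{d-1}x\}$. The corresponding columns of $M(x)$ have rank at most $d_T$. So the corank of $M(x)$, and with it the multiplicity of $x$ as a root, is at least $\sum_T(o_T(x)-d_T)_+$.

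The interval $T$ contains $|T|-d_T$ runs of $d_T+1$ consecutive points. Each run lies in at least $d-d_T$ windows, and the window at $x$ contains at most $(o_T(x)-d_T)_+$ of these runs. Therefore $\sum_x(o_T(x)-d_T)_+\geq(d-d_T)(|T|-d_T)$. Summing over $T$ finishes the proof.
\end{IEEEproof}

To compare codes with each other and with projections, consider any $k$-dimensional space $V$ with linear maps $\pi_T$ of rank at most $|T|$. Put $w(U)=\sum_T\dim\pi_TU$ and
\[
\psi_V(\lambda)=\max_{U\subseteq V}\bigl(\lambda\dim U-w(U)\bigr),\qquad\lambda>0.
\]
By submodularity, the sum of two maximizers is a maximizer.

For a code $C$ over any field, with any slope chain, we have $\psi_C(\lambda)=\sum_ak_a(\lambda-\mu_a)_+$. Indeed, this value is attained by a member of the chain. For the upper bound, let $d_a=\dim(U\cap C_a)-\dim(U\cap C_{a-1})$, which lies between $0$ and $k_a$, and sum the inequalities
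\[
w(U\cap C_a)-w(U\cap C_{a-1})\geq w\bigl((U\cap C_a)+C_{a-1}\bigr)-w(C_{a-1})\geq\mu_ad_a.
\]
The convex function $g(\mu)=f_m(1/\mu)$ satisfies $g(\mu)=1+\int_0^\infty(\lambda-\mu)_+\,g''(\lambda)\,d\lambda$ for $\mu>0$. Hence
\begin{equation}\label{eq:integral}
\Phi_m(C,\Pa)=k+\int_0^\infty\psi_C(\lambda)\,g''(\lambda)\,d\lambda.
\end{equation}

\begin{proposition}\label{prop:extremal}
Let $C_{\rm RS}$ and $V$ be defined over possibly different fields, each of which is finite or $\CC$. Then $\psi_V\geq\psi_{C_{\rm RS}}$.
\end{proposition}
\begin{IEEEproof}
Passing from a finite field to its algebraic closure does not change $\psi$, since the unique largest maximizer is Galois invariant and so is defined over the finite field. We may thus take both fields algebraically closed. By continuity we may take $\lambda$ irrational. All maximizers for $C_{\rm RS}$ then have the same dimension $d$, so there is only one, say $U$.

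Put $d_T=\dim U|_T$ and $\bar n_T=\min\{|T|,k\}$. The kernel of the projection of $C_{\rm RS}$ to $T$ has codimension $\bar n_T$. The $d$-dimensional subcodes that meet it in dimension at least $d-d_T$ form a Schubert variety $\Omega_T$. Its codimension is $(d-d_T)(\bar n_T-d_T)$, in a Grassmannian of dimension $d(k-d)$.

Any point of $\bigcap_T\Omega_T$ is a maximizer, so the intersection is $\{U\}$. The codimensions must therefore sum to at least $d(k-d)$. By Lemma~\ref{lem:wronski} they sum to at most $d(k-d)$. The intersection is thus proper and nonempty, and the product of the Schubert classes is a positive multiple of the class of a point \cite[Sec.~8.2]{Fulton}.

Products of Schubert classes do not depend on the field \cite[Sec.~14.7]{Fulton}. Choose in each $\ker\pi_T\subseteq V$ a subspace of codimension $\bar n_T$ in $V$. The corresponding Schubert varieties have a nonzero product, so they have a common point $U'$. It satisfies $\dim U'=d$ and $w(U')\leq w(U)$.
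\end{IEEEproof}

Applying the proposition in both directions shows that $\psi_{C_{\rm RS}}$ is the same function over $\F$ and over $\CC$. We denote it by $\psi^*$.

\begin{theorem}\label{thm:best}
Let $\Pa$ be any partition of $[n]$, and let $1\leq k<n<|\F|$ and $m\geq2$. Then
\[
\min_C\Delta_m(C,\langle\Pa\rangle)=\min_S\tr\bigl(I+S^{-1}+\cdots+S^{-(m-1)}\bigr).
\]
Here $C$ ranges over all linear $[n,k]$ codes over $\F$, and $S$ over the invertible sums $\sum_{T\in\Pa}P_T$ of orthogonal projections of $\CC^k$ with $\rank P_T=\min\{|T|,k\}$.
\end{theorem}
\begin{IEEEproof}
We show that both sides equal $\Phi^*=\Phi_m(C_{\rm RS},\Pa)$.

By Proposition~\ref{prop:conv}, Proposition~\ref{prop:extremal} and \eqref{eq:integral}, every code has $\Delta_m\geq\Phi^*$. For equality, take a slope chain of $C_{\rm RS}$ over $\F$. We have $\sum_a\rank\pi_{a,T}=\min\{|T|,k\}$. So we can give each quotient $V_a$ its own $\rank\pi_{a,T}$ servers in $T$, and encode $v\in V_a$ by storing the coordinates of $\pi_{a,T}v$ on them. By \eqref{eq:piece} this is a balanced code of dimension $k_a$ and weight $k_a\mu_a$. The direct sum of these codes, with zeros on any remaining servers, is an $[n,k]$ code. Running Proposition~\ref{prop:scheme} independently on its summands gives cost $\Phi^*$.

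Now let $S=\sum_TP_T$, and let $P$ be the orthogonal projection onto a subspace $U\subseteq\CC^k$. Since $\tr(PP_T)\leq\dim P_TU$,
\[
\tr(\lambda I-S)_+\geq\tr\bigl(P(\lambda I-S)\bigr)\geq\lambda\dim U-\sum_T\dim P_TU.
\]
Maximizing over $U$ and using Proposition~\ref{prop:extremal}, we get
\begin{equation}\label{eq:trace}
\tr(\lambda I-S)_+\geq\psi^*(\lambda).
\end{equation}
Integration against $g''$ gives $\tr f_m(S^{-1})\geq\Phi^*$.

For equality we use King's theorem \cite[Prop.~6.5]{King}, which for a star-shaped quiver reads as follows. Let $\pi_T:V\to W_T$ be surjective complex linear maps with $\sum_T\dim W_T=\mu\dim V$, and suppose that $\sum_T\dim\pi_TU>\mu\dim U$ for all subspaces $0\neq U\neq V$. Then there are Hermitian inner products on $V$ and the $W_T$ such that $\pi_T\pi_T^*=I$ for each $T$, and $\sum_T\pi_T^*\pi_T=\mu I$.

Take a slope chain of $C_{\rm RS}$ over $\CC$, choosing at each step a minimizer of least dimension. Then \eqref{eq:piece} is strict for proper nonzero subspaces, and King's theorem applies to each $V_a$. On the orthogonal sum of the $V_a$, the maps $P_T=\bigoplus_a\pi_{a,T}^*\pi_{a,T}$ are orthogonal projections of the required ranks. Their sum $S$ acts as $\mu_a$ on $V_a$, so $\tr f_m(S^{-1})=\Phi^*$.
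\end{IEEEproof}

\begin{example}
For $k=1$ and $r$ groups we have $S=r$, and recover the capacity $1/f_m(1/r)$ of replicated storage. For $k=2$ and groups of sizes $2,2,1$, the eigenvalues of $S$ are $2$ and $3$. The best linear code then has capacity $2/(f_m(1/2)+f_m(1/3))$.
\end{example}

Finally, we return to arbitrary patterns and MDS codes.

\begin{theorem}\label{thm:mds}
Let $1\leq k<n<|\F|$ and $m\geq2$. Let $\T$ be a collusion pattern whose connected components have sizes $n_1,\dots,n_r$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\T$ is free for some linear $[n,k]$ MDS code over $\F$.
\item[(b)] $\T$ is free for $C_{\rm RS}$, with the servers of each component numbered consecutively.
\item[(c)] $\frac nkI$ is a sum of orthogonal projections of $\CC^k$ of ranks $n_1,\dots,n_r$.
\end{enumerate}
They hold whenever $\max\{n_1,\dots,n_r\}\leq k(n-k)/n$.
\end{theorem}
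\begin{IEEEproof}
Let $\Pa$ be the partition into components. By Theorem~\ref{thm:free}, $\T$ is free for an MDS code $C$ exactly when $\psi_C(n/k)=0$. As $\psi^*\geq0$, Proposition~\ref{prop:extremal} shows that (a) and (b) are equivalent, and \eqref{eq:trace} shows that (c) implies (b).

If (b) holds, then $\psi^*(n/k)=0$, so all slopes of the complex code $C_{\rm RS}$ are at least $n/k$. But $\sum_ak_a\mu_a=\sum_T\min\{|T|,k\}\leq n$. So every slope equals $n/k$, and every part has size at most $k$. The projections constructed in the proof of Theorem~\ref{thm:best} now give (c).

For the last claim, put $\tau=k(n-k)/n$ and assume that $|T|\leq\tau$ for all $T\in\Pa$. Suppose that $U\subseteq C_{\rm RS}$ has dimension $d$ and $w(U)/n<d/k$. The function $\varphi(y)=(d-\tau y)(1-y)$ is convex, and it is strictly decreasing on $[0,d/k]$ because $\tau<k$. With $d_T=\dim U|_T$, Jensen's inequality gives
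\[
\sum_T(d-d_T)(|T|-d_T)\geq\sum_T|T|\,\varphi\!\left(\frac{d_T}{|T|}\right)\geq n\,\varphi\!\left(\frac{w(U)}n\right)>n\,\varphi\!\left(\frac dk\right)=d(k-d).
\]
This contradicts Lemma~\ref{lem:wronski}, so \eqref{eq:crit} holds.
\end{IEEEproof}

Condition (c) is the existence of a tight fusion frame, for which a combinatorial criterion is given in \cite{BLR}. It also shows that the bound $k(n-k)/n$ is essentially sharp for $r\geq5$ components of equal size. In that case the bound reads $\mu^2-r\mu+r\leq0$, where $\mu=n/k$. Outside this interval, the numbers $\mu$ for which $\mu I$ is a sum of $r$ orthogonal projections form a discrete set \cite{KRS}.

\section{Conclusion}

For separately and linearly coded files, we have determined which collusion patterns allow retrieval at the collusion-free MDS capacity. Over fields with more than $n$ elements, one ordering of a Reed--Solomon code handles every pattern that is free for some MDS code. For disjoint colluding groups we found the capacity of every balanced code, of every code when there are two groups, and, over those same fields, of the best linear code. We have not determined the capacity of a prescribed code in the remaining cases. A natural next case is that of unbalanced MDS codes with three or more groups. We have also made no attempt to minimize the number of stripes, or to optimize the gap in Theorem~\ref{thm:free}.

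\end{document}
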